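# Hybrid time Bayesian networks with fixed support can be discretized exactly on their own graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variables of a continuous time Bayesian network become entangled over any interval of time. Its discrete-time versions therefore either acquire extra arcs and hidden common causes, or keep the graph and are approximate. We prove that this choice is not forced. Suppose that the network has *fixed support*: parents may change the rate of a transition, but not whether it is possible. Then its transition matrix over any interval is exactly a finite product of single-variable updates, each reading only that variable and its own parents. The graph may have cycles. The domains stay unchanged if variables on a common cycle have equally many values, as in all acyclic and all binary networks; otherwise they are padded. Consequently, a hybrid time Bayesian network with fixed support, taken at finitely many time points, is the marginal of a Bayesian network that repeats the original arcs over finitely many intermediate slices. For $n$ variables with bounded domains, $2^{O(n^2)}$ slices suffice for every sufficiently short interval. Exponential growth is unavoidable: for almost all intensities on a binary chain, every exact Bayesian network for an interval of rational length needs at least $2^{n-2}$ distinct parameters, whatever its graph and hidden variables.

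*Keywords:* Continuous time Bayesian networks; Dynamic Bayesian networks; Hybrid time; Exact discretization

## 1. Introduction

Probabilistic models of dynamic systems can treat time as discrete or as continuous. Dynamic Bayesian networks (DBNs) [2] specify how each variable depends on its parents from one slice to the next. Continuous time Bayesian networks (CTBNs) [3] specify the rates at which each variable changes, given its parents. Liu et al. [1] combined the two in hybrid time Bayesian networks (HTBNs), and asked whether such a model, at given time points, can be represented by an ordinary Bayesian network (BN).

The obstacle is entanglement. Influence crosses a directed path of any length in any positive amount of time, and the unobserved history of a parent correlates its children. The construction in [1] therefore adds an arc for every directed path and a hidden common parent for every d-connected pair. Its parameters are fitted by EM, which does not guarantee that the original distribution is recovered.

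An alternative is to keep the graph and insert many short slices, in which the variables are advanced one at a time. This converges as the slices shrink, but there are good reasons to doubt that finitely many slices can ever be exact. The process makes an unbounded number of transitions in each interval. Moreover, probabilities must be nonnegative, and general splitting formulas with nonnegative steps cannot even reach third-order accuracy [4,5].

In this paper, we show that finitely many slices on the original graph are nevertheless enough. The only assumption on the intensities is fixed support, which includes all networks with positive intensities. No hidden common causes or extra arcs are needed. No extra values are needed either, unless a directed cycle joins variables with domains of different sizes. We also show that exactness has an exponential price, already on generic binary chains, for every possible BN construction.

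Section 2 gives an example and Section 3 fixes notation. The factorization theorem is developed in Section 4. Section 5 applies it to HTBNs and gives the lower bound. Earlier work and limitations are discussed in Section 6, and the proofs are in Appendix A.

## 2. Motivating example

Consider the fragment HA → TROP of the heart failure model in [1], where a heart attack raises the troponin level. For now, let both changes be irreversible. Troponin becomes abnormal at rate $\mu_0>0$ before the attack and at rate $\mu_1>0$ after it.

We can cover an interval of length $t$ by three slices. First advance TROP for a time $s$ with HA held fixed. Then advance HA for the whole time $t$. Finally advance TROP for the remaining time $t-s$. If HA does not change, the result is correct for every $s$. If HA changes at a random time $T\le t$, normal troponin stays normal with probability

$$
\mathbb E\big[e^{-\mu_0T-\mu_1(t-T)}\mid T\le t\big].
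$$

By the intermediate value theorem, this equals $e^{-\mu_0s-\mu_1(t-s)}$ for some $s\in[0,t]$. With this $s$, the three slices are exact.

The argument relies on HA changing only once. In the full model attacks recur, and their effect passes through a further variable that also changes in continuous time. Any finite number of slices then omits trajectories of positive probability. We will show that their effect on the endpoints can be compensated exactly.

## 3. Preliminaries

### 3.1. Continuous time Bayesian networks

Let $G$ be a directed graph on $\{1,\dots,n\}$, possibly with cycles, and let $\pi(i)$ be the set of parents of $i$, with $i\notin\pi(i)$. Variable $X_i$ has a domain $\Omega_i$ with between $2$ and $b$ values. Write $\Omega_S=\prod_{i\in S}\Omega_i$, and let $\Omega$ be the set of full configurations. Constants in $O(\cdot)$ depend only on $b$. Matrix units are written $E_{uv}$, and functions on $\Omega$ are identified with diagonal matrices.

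A *move* $a=(i,c,c')$ changes $X_i$ from $c$ to $c'\ne c$. Let $B_a$ act as $E_{cc'}-E_{cc}$ on coordinate $i$ and as the identity on the others. The joint intensity matrix of a CTBN is

$$
Q=\sum_a q_aB_a,
$$

where the intensity $q_a\ge0$ is a function of $x_{\pi(i)}$. The transition matrix over an interval of length $t$ is $e^{tQ}$.

**Definition 3.1.** A CTBN has *fixed support* if every $q_a$ is either identically zero or everywhere positive. Moves of the latter kind are *active*. The CTBN is *balanced* if variables on a common directed cycle have equally many values.

Fixed support permits irreversible variables, absorbing values, and ordinal variables that move only between adjacent levels. All acyclic networks and all binary networks are balanced.

### 3.2. Hybrid time Bayesian networks

An HTBN [1] has discrete-time variables $\mathbf D$ and continuous-time variables $\mathbf C$. These are considered at finite sets of time points $\mathbf A=\{0,1,\dots,\max\mathbf A\}$ and $\mathbf B\supseteq\mathbf A$, respectively. Let $\beta^+$ denote the successor of $\beta$ in the set under consideration, and let $\lfloor\beta\rfloor$ be the last point of $\mathbf A$ not exceeding $\beta$. The joint distribution is

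$$
P(\mathbf C_0,\mathbf D_0)
\prod_{\alpha\in\mathbf A\setminus\{0\}}\prod_{D\in\mathbf D}P(D_\alpha\mid\pi(D_\alpha))
\prod_{\beta\in\mathbf B\setminus\{\max\mathbf B\}}
\exp\!\big((\beta^+-\beta)Q_{\mathbf D_{\lfloor\beta\rfloor}}\big)(\mathbf C_\beta,\mathbf C_{\beta^+}). \tag{1}
$$

Here $Q_{\mathbf d}$ is the intensity matrix of $\mathbf C$ when the discrete-time variables have values $\mathbf d$.

The *continuous part* of the HTBN is the CTBN on $\mathbf C\cup\mathbf D$ in which the variables of $\mathbf C$ keep their parents and intensities, while those of $\mathbf D$ have no parents and never move. The HTBN has fixed support, or is balanced, if this holds for its continuous part.

## 4. Exact factorization

### 4.1. General idea

We want to write $e^{tQ}$ as a product of matrices of the following kind.

**Definition 4.1** *(Update).* An *update* of $X_i$ is a stochastic matrix

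$$
U(x,y)=p(y_i\mid x_i,x_{\pi(i)})\prod_{j\ne i}1[y_j=x_j],
$$

where $p$ is a conditional probability table.

Over a short time $\tau$, a commutator of $\ell$ local intensity matrices contributes at order $\tau^\ell$. We will order the moves so that, among the moves that remain at any stage, a commutator using the first move twice can be rewritten with fewer matrices. To leading order, that move then behaves like HA in Section 2: it occurs at most once, and its time of occurrence can be replaced by a finite quadrature with positive weights.

This solves the leading-order problem. To remove all higher-order errors, we need a solution whose parameters can move the product in every available direction. A second commutator relation provides one, and the implicit function theorem then gives an exact identity.

### 4.2. Available rates

By a *component* we mean a strongly connected component of $G$. For a variable $j$, let $Z_j$ be the union of the components, other than its own, that contain a parent of $j$. For a component $K$, put $Z_K=\bigcup_{j\in K}Z_j$.

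**Definition 4.2** *(Rate space).* For $i\in K$, let $\mathcal R_i$ be the linear span of:

- (a) the functions of $x_{Z_j}$, for each $j\in K$;
- (b) the functions of $(x_{K\setminus\{i\}},x_{Z_K})$ whose sum over $x_{K\setminus\{i\}}$ is zero for every $x_{Z_K}$.

If $K=\{i\}$, then (b) contains only zero. In an acyclic graph, $\mathcal R_i$ is therefore just the space of functions of the parents of $i$. In every graph $q_a\in\mathcal R_i$ for each move $a$ of $X_i$: its average over $x_{K\setminus\{i\}}$ is of type (a), and the remainder is of type (b).

On cycles, $\mathcal R_i$ involves variables that are not parents of $i$. Updates can still realize the rates that we need.

**Lemma 1.** *Consider a balanced CTBN with fixed support and an active move $a$ of $X_i$. There is an open convex cone in $\mathcal R_i$, containing $q_a$, such that for every $f$ in this cone $\exp(fB_a)$ is a product of $2^{O(n)}$ updates. These update only $X_i$ and variables on directed cycles.*

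### 4.3. Commutator relations

Choose a topological order of the components, and list the active moves $a_1,\dots,a_m$ in that order, with upstream components first. If $a_k$ is a move of $X_i$, put

$$
W_k=\{fB_{a_k}:f\in\mathcal R_i\}.
$$

Write $[X,Y]=XY-YX$. Let $\mathfrak g_\ell$ be the span of all iterated commutators of at most $\ell$ elements of $W_1+\dots+W_m$, with $\mathfrak g_0=0$.

**Lemma 2.** *For every $k$, the following hold.*

1. *If $B,B'\in W_k$ and $C_1,\dots,C_r\in W_k+\dots+W_m$, with $r\ge0$, then*
$$
[B,[C_1,[C_2,\dots,[C_r,B']\dots]]]\in\mathfrak g_{r+1}.
$$
2. *The space $W_{k+1}+\dots+W_m$ is spanned by matrices $C$ with $[C,[C,W_k]]\subseteq\mathfrak g_2$.*

Both parts shorten a commutator by one. The next lemma shows what follows when these commutators vanish.

**Definition 4.3** *(Regular product).* Let the Lie algebra of a connected Lie group be generated by subspaces $W_1,\dots,W_m$, and let $\mathcal C_k\subseteq W_k$ be open convex cones. A product

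$$
e^{X_1}\cdots e^{X_r},\qquad X_j\in\mathcal C_{k_j},
$$

is *regular* if the product map from $W_{k_1}\times\dots\times W_{k_r}$ to the group has surjective differential at $(X_1,\dots,X_r)$.

**Lemma 3.** *In Definition 4.3, let the group be simply connected and nilpotent, of dimension at most $d$. Suppose that, for every $k$:*

1. *in the Lie algebra generated by $W_k,\dots,W_m$, the ideal generated by $W_k$ is abelian;*
2. *$W_{k+1}+\dots+W_m$ is spanned by elements $C$ with $[C,[C,W_k]]=0$.*

*Then for all $Q_k\in\mathcal C_k$ and $t>0$, the element $\exp(t\sum_kQ_k)$ is a regular product of fewer than $(2d^2+2d+1)^m$ factors.*

### 4.4. Factorization

We can now state the main result.

**Theorem 4.** *Let $Q$ be the intensity matrix of a balanced CTBN with fixed support, on an arbitrary directed graph with $n$ vertices. There are $N\le2^{O(n^2)}$ and $\tau_0=\tau_0(Q)>0$ such that, for every $t>0$,*

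$$
e^{tQ}=U_1U_2\cdots U_r,\qquad r\le N\lceil t/\tau_0\rceil,
$$

*where every $U_j$ is an update on the same graph and the same domains. A variable that has no active move and lies on no directed cycle is never updated.*

An unbalanced network can be balanced by *padding*. Enlarge every domain to the largest size in its component, add no moves, and extend the active intensities by arbitrary positive numbers. The process never leaves the original configurations. Theorem 4 thus covers every CTBN with fixed support, if the extra values are allowed between updates.

## 5. Discrete-time characterization

### 5.1. Exact causal networks

Liu et al. [1, Definition 5.1] associate a causal graph with each set of time points by unrolling the CTBN over that set. They use the whole family of these graphs to reason about independence. We extend the definition to HTBNs and show that one member of the family carries the exact distribution.

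**Definition 5.1** *(Causal graph).* For a finite set $\boldsymbol\Gamma\supseteq\mathbf B$, the *causal graph* $G_{\boldsymbol\Gamma}$ has nodes $\mathbf D_{\mathbf A}\cup\mathbf C_{\boldsymbol\Gamma}$. Initial nodes and discrete-time nodes have the parents prescribed by the HTBN. For consecutive points $\gamma,\gamma^+$ of $\boldsymbol\Gamma$, the parents of $C_{\gamma^+}$ are:

- $C_\gamma$;
- $C'_\gamma$, for every continuous-time parent $C'$ of $C$;
- $D_{\lfloor\gamma\rfloor}$, for every discrete-time parent $D$ of $C$.

**Theorem 5.** *Consider an HTBN with fixed support and finite sets of time points $\mathbf A\subseteq\mathbf B$. There are a finite set $\boldsymbol\Gamma\supseteq\mathbf B$ and a BN with graph $G_{\boldsymbol\Gamma}$ whose marginal on $\mathbf D_{\mathbf A}\cup\mathbf C_{\mathbf B}$ is exactly (1). The initial model and the tables of the discrete-time variables are unchanged. If the HTBN is balanced, all nodes have their original domains. Otherwise the inserted nodes have padded domains.*

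In particular, every query at the points of interest has the same answer in both models, under any evidence at those points that has positive probability.

**Example 5.1.** The heart failure model of [1] contains the continuous-time chain HA → LHT → TROP, where LHT denotes loss of heart tissue. The representative BN of [1] adds an arc from HA to TROP and three hidden common parents in each slice. For positive intensities, Theorem 5 gives an exact BN with neither addition. It uses only further copies of the three variables.

### 5.2. The size of exact networks

The number of slices in Theorem 4 is large. No construction can bring the size down to a polynomial, even with arbitrary arcs and hidden variables.

**Theorem 6.** *Consider the binary chain $X_1\to\dots\to X_n$, with $n\ge3$. For Lebesgue-almost all positive intensities, the following holds for every rational $t>0$. Suppose that a finite BN over finite-valued variables contains collections $\mathbf X_0,\mathbf X_t$ with*

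$$
P(\mathbf X_0=x)>0,\qquad P(\mathbf X_t=y\mid\mathbf X_0=x)=e^{tQ}(x,y)
$$

*for all $x,y$. Then its tables contain at least $2^{n-2}$ numbers that are algebraically independent over $\mathbb Q$.*

An update on this chain has at most four free parameters. For almost all intensities and all sufficiently small rational $t$, the least number of updates therefore lies between $2^{n-4}$ and $2^{O(n^2)}$. For large $n$, it also follows that a DBN on the chain cannot be exact if it reuses the same tables in every slice.

## 6. Discussion

We have shown that, under fixed support, continuous time can be eliminated from a network without changing either its graph or its distribution at the points of interest. What continuous time offers is succinctness: a chain with $4n-2$ intensities can require exponentially many conditional probabilities.

The closest earlier theorem is Johansen's bang-bang theorem [6]. It factors each matrix in the interior of the set of embeddable stochastic matrices into finitely many elementary stochastic matrices. Those factors read the entire configuration, so they do not respect a graph. Once the factors must be local, establishing an interior property is the main difficulty, and Lemmas 2 and 3 supply it.

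Bernier [7] obtains exact splittings for quadratic differential operators from the Baker–Campbell–Hausdorff formula and the implicit function theorem. Our last step uses the same two tools. Yu et al. [8] reach any fixed order of accuracy for open quantum lattice models by attaching auxiliary systems to the sites. Theorem 4 is consistent with the order barrier of [4,5], because its factors are adapted to $Q$ and use relations specific to CTBNs.

Several other ingredients are borrowed. Nilpotent approximation is a standard method in control theory [9,10]. Carathéodory's theorem was used by Rosset et al. [11] to make the hidden variables of a network finite, and we use its colourful version, due to Bárány [12]. Lower bounds by transcendence degree, including the link with rationally independent eigenvalues, appear in Jia and Wolf [13]. The matrix in the proof of Theorem 6 is a version of the quantum East model [14].

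The results have limits. We give no explicit bound on $\tau_0$, and the construction does not yield faster inference. The inserted slices are auxiliary, and need not have the distribution of the process at the times that label them. We do not know whether Theorem 4 remains true when a parent can switch a transition off completely, or whether $2^{O(n)}$ updates suffice on short intervals.

## Appendix A. Proofs

### Proof of Lemma 1

*Exchanges.* Identify the domains within a component with a common cyclic group. If $k\to j$ is an arc in the component, adding or subtracting $x_k$ at position $j$ is a deterministic update. For distinct $k,j,l$, the sequence

$$
x_j\leftarrow x_j+x_k,\quad x_l\leftarrow x_l+x_j,\quad x_j\leftarrow x_j-x_k,\quad x_l\leftarrow x_l-x_j
$$

adds $x_k$ to $x_l$ and changes nothing else. By induction along a shortest path, any coordinate can be added to or subtracted from any other in its component with $2^{O(n)}$ updates. The sequence

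$$
(x,y)\mapsto(x+y,y)\mapsto(x+y,-x)\mapsto(y,-x)\mapsto(y,x)
$$

then exchanges any two coordinates in a component.

Let $k$ lie in a component $K'$, and let $l\in(K'\setminus\{k\})\cup Z_{K'}$. A *shift* $\sigma$ adds $1$ to $x_k$ if $x_l=c$, for a given value $c$. Exchanges can bring $x_l$ and $x_k$ to the two ends of an arc and back again. Hence $\sigma$ and its inverse are products of $2^{O(n)}$ updates.

*Testable functions.* Let $K$ be the component of $i$. Call a $\{0,1\}$-valued function $g$, not depending on $x_i$, *testable* if $\exp(\theta gB_a)$ and $\exp(\theta(1-g)B_a)$ are products of updates for all $\theta\ge0$. There are two basic kinds.

- Any indicator function of one coordinate $x_k$, with $k\in K\setminus\{i\}$, is testable. Move $x_k$ to a parent of $i$ in $K$, apply one update, and undo the exchange.
- Fix $j\in K$ and one coordinate in each component contained in $Z_j$. Any indicator function of these coordinates is testable. Move them to parents of $j$, move $x_i$ to position $j$, apply one update, and undo the exchanges.

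If $g$ is testable and $\sigma$ is a shift with $k,l\ne i$, then $g\circ\sigma$ is testable, by conjugation. The span of the testable functions is thus closed under

$$
f\mapsto f\circ\sigma-f=1[x_l=c]\,\Delta_kf,
$$

where $\Delta_k$ is the cyclic difference in $x_k$. This difference is a bijection on the functions of $x_k$ with sum zero.

Starting from the first kind, we obtain all functions

$$
\phi(x_k)\prod_{l\in(K\setminus\{i,k\})\cup Z_K}1[x_l=c_l],\qquad \sum_{x_k}\phi(x_k)=0.
$$

As $k$ varies, these span type (b) of Definition 4.2.

Starting from the second kind, take a product with one factor for each component in $Z_j$, each factor being either $1$ or a function of the chosen coordinate with sum zero. Shifts within a component multiply a factor of the latter sort by the indicator of any configuration of the other coordinates of that component. The resulting products span type (a).

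Each function needed at most $n$ shifts. Thus $\mathcal R_i$ lies in the span of linearly independent testable functions $g_1,\dots,g_r$, where $r\le|\Omega|$ and each costs $2^{O(n)}$ updates. Apart from $X_i$, only variables on cycles were updated.

*The cone.* Put $\delta=\min q_a>0$. Every $f$ in a small open ball around $q_a$ in $\mathcal R_i$ has the form $q_a+\sum_j\eta_jg_j$ with $|\eta_j|<\delta/r$. Hence

$$
f=(q_a-\delta)+\sum_{j=1}^r\Big(\big(\tfrac\delta r+\eta_j\big)g_j+\tfrac\delta r(1-g_j)\Big).
$$

The corresponding multiples of $B_a$ commute. The first has a single update as its exponential, and the others are covered by testability. This remains true after multiplying $f$ by a positive number, so the cone generated by the ball has the required property. □

### Proof of Lemma 2

Call the elements of $W_k+\dots+W_m$ *generators*. Let $K$ be the component in which $a_k$ acts, and let $Y$ be the set of variables outside $K\cup Z_K$. A move $a_l$, with $l\ge k$, is *inner* if it acts in $K$, and *outer* otherwise. By the ordering, outer moves act in $Y$. We prove part 1 more generally for $B,B'\in W_l$, where $a_l$ is any inner move.

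All generators are block diagonal with respect to the value $z$ of $x_{Z_K}$. Fix $z$. Let $\mathfrak k_\ell$ consist of the matrices on $\Omega_K\times\Omega_Y$ that lie in $\mathfrak g_\ell$ when placed in block $z$ and extended by zero. Commutation with the block of a generator maps $\mathfrak k_\ell$ into $\mathfrak k_{\ell+1}$. It suffices to prove both statements for each block, with $\mathfrak k$ in place of $\mathfrak g$.

*Step 1: inner generators.* Draw an edge $uv$ of type $a$ on $\Omega_K$ whenever the inner move $a$ takes $u$ to $v$. Let $\operatorname{dist}$ be the directed distance, and put

$$
T_{uv}=(E_{uv}-E_{uu})\otimes I\qquad(u\ne v).
$$

For an inner move $a_l$, the block of an element of $W_l$ is a combination of the $T_e$ with $e$ of type $a_l$. Conversely, each $T_e$ is such a block, since $\mathcal R_i$ contains all functions of $x_{K\setminus\{i\}}$.

Distinct edges of the same type have no common vertex. If $|K|\ge2$, choose for each edge $e$ another edge $e'$ of the same type. If $|K|=1$, put $T_{e'}=0$. By Definition 4.2(b) or (a), respectively,

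$$
T_e-T_{e'}\in\mathfrak k_1. \tag{A.1}
$$

*Step 2: outer generators.* Consider an outer move of a variable $i'$ in a component $K'$. We claim that $\mathcal R_{i'}$ is spanned by functions that do not involve $x_K$, together with functions $1[x_K=w]\,g$. Here $g$ is an indicator not involving $x_K$, and $1[x_K=v]\,g\in\mathcal R_{i'}$ for every $v$.

This is clear for type (a), and for type (b) when $K\not\subseteq Z_{K'}$. In the remaining case take

$$
g=1\big[x_{K'\setminus\{i'\}}=\phi(x_{Z_{K'}\setminus K})\big],
$$

with $\phi$ an arbitrary map. The average of $1[x_K=v]\,g$ over $x_{K'\setminus\{i'\}}$ is a function of $x_K$, hence of type (a). So $1[x_K=v]\,g\in\mathcal R_{i'}$. Differences between maps $\phi$ that disagree at one point give a spanning set for type (b). This proves the claim.

Since $B_a^2=-B_a$ for every move, the outer spaces $W_l$ are spanned by matrices whose blocks have one of the forms

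$$
I\otimes O,\qquad E_{ww}\otimes D\quad\text{with }D^2=-D. \tag{A.2}
$$

In the second form, $E_{vv}\otimes D$ is the block of a generator for every $v$. Let $\mathcal O$ and $\mathcal D$ be the spans of these matrices $O$ and $D$. Define linear spaces

$$
\mathcal M_1=\mathcal D,\qquad
\mathcal M_{h+1}=\mathcal D\mathcal M_h+\mathcal M_h\mathcal D+[\mathcal O,\mathcal M_h].
$$

*Step 3: two families of short commutators.* For $1\le\operatorname{dist}(u,v)<\infty$, we first show that

$$
E_{uv}\otimes\mathcal M_h\subseteq\mathfrak k_{\operatorname{dist}(u,v)+h}. \tag{A.3}
$$

For an edge $e=uv$ and $h=1$, use (A.1) and $[T_e-T_{e'},E_{vv}\otimes D]=E_{uv}\otimes D$. Extend along a shortest path by $[T_{uw},E_{wv}\otimes D]=E_{uv}\otimes D$. Finally, commuting $E_{uv}\otimes M$ with $E_{uu}\otimes D$, $E_{vv}\otimes D$ or $I\otimes O$ replaces $M$, up to sign, by $DM$, $MD$ or $[O,M]$. This proves (A.3).

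Next, $[T_e,T_f]\in\mathfrak k_2$ for any two edges. The commutator vanishes unless the tail of one edge lies on the other, which leaves two cases up to symmetry.

- Suppose that $f$ starts at the head of $e$. Its tail is then not on $e'$. Nor can $f$ end at the tail of $e'$: it would have to reverse the move of $e$, and so would end at the tail of $e$. Thus $[T_{e'},T_f]=0$, and (A.1) applies.
- Suppose that $e$ and $f$ have the same tail. Then $[T_{e'},T_f]$ is zero or falls under the first case, and (A.1) applies again.

For distinct $u,v,w$, multiplication gives

$$
[T_{uw},T_{wv}]=T_{uv}-T_{uw},\qquad
[T_{uw},T_{uv}]=T_{uw}-T_{uv},\qquad
[T_{uw},T_{wu}]=T_{wu}-T_{uw}. \tag{A.4}
$$

By the first identity, $T_{uv}$ is a combination of iterated commutators of at most $\operatorname{dist}(u,v)$ edge matrices. Every iterated commutator of $\ell\ge2$ edge matrices lies in $\mathfrak k_\ell$, by the case $\ell=2$ just proved. Hence, for every edge $e$,

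$$
[T_e,T_{uv}]\in\mathfrak k_{\operatorname{dist}(u,v)+1}. \tag{A.5}
$$

*Step 4: part 1.* By multilinearity, it suffices to consider

$$
X=[T_{ww'},X'],\qquad X'=[C_1,\dots,[C_r,T_f]\dots],
$$

where the edges $ww'$ and $f$ have the same type, and each $C_j$ is an edge matrix or has a form in (A.2). Suppose that $X$ contains $p\ge2$ edge matrices and $h$ outer matrices. We must show that $X\in\mathfrak k_{p+h-1}$.

Write $X=\sum E_{uv}\otimes X_{uv}$, and likewise for $X'$. If $X_{uv}\ne0$, some walk from $u$ to $v$ uses only the $p$ edge occurrences, each at most once. On a shortest walk no coordinate returns to a value it has left, because its intervening moves could be deleted. A shortest walk therefore cannot use both $ww'$ and $f$. For the same reason, a shortest walk starting at $w'$ cannot use $f$. Consequently,

$$
X_{uv}\ne0\ \Rightarrow\ \operatorname{dist}(u,v)\le p-1,\qquad
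X'_{w'w}\ne0\ \Rightarrow\ \operatorname{dist}(w',w)\le p-2. \tag{A.6}
$$

The diagonal part of $X$ is

$$
\sum_uE_{uu}\otimes X_{uu}=(E_{ww}-E_{w'w'})\otimes X'_{w'w}. \tag{A.7}
$$

Suppose first that $h\ge1$. Evaluating the commutators from the inside shows that all $X_{uv}$ and $X'_{uv}$ lie in $\mathcal M_h$. By (A.3) and (A.6), the off-diagonal part of $X$ lies in $\mathfrak k_{p+h-1}$, and $F=E_{w'w}\otimes X'_{w'w}$ lies in $\mathfrak k_{p+h-2}$. The diagonal part (A.7) equals $[T_{ww'},F]-F$, so it also lies in $\mathfrak k_{p+h-1}$.

Now suppose that $h=0$, so that the entries can be read as scalars. If $p=2$, the two edges are equal or disjoint, and $X=0$. Let $p\ge3$. By (A.5) and the first two identities of (A.4), for a given $u$ all $T_{uv}$ with $1\le\operatorname{dist}(u,v)\le p-1$ have the same class modulo $\mathfrak k_{p-1}$. Call it $\xi_u$, with $\xi_u=0$ if no such $v$ exists. The rows of $X$ sum to zero, so (A.6) and (A.7) give

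$$
X=\sum_{u\ne v}X_{uv}T_{uv}\equiv-\sum_uX_{uu}\xi_u=X'_{w'w}(\xi_{w'}-\xi_w).
$$

If $X'_{w'w}\ne0$, then $\operatorname{dist}(w',w)\le p-2$, and $\xi_{w'}-\xi_w$ is the class of $[T_{ww'},T_{w'w}]$. This class is zero by (A.5).

*Step 5: part 2.* Let $B\in W_k$. If $C\in W_l$ for an inner move $a_l$, then $[C,[C,B]]=-[C,[B,C]]\in\mathfrak g_2$ by Step 4. For outer moves, use the spanning set of Step 2, which does not depend on $z$. A block $I\otimes O$ commutes with every $T_e$. For a block $E_{ww}\otimes D$, the double commutator with an edge matrix $T_{uv}$ is a scalar multiple of $E_{uv}\otimes D^2=-E_{uv}\otimes D$. This lies in $\mathfrak k_2$ by (A.3). □

### Proof of Lemma 3

We use the cone version of the colourful Carathéodory theorem [12]: *if $S_1,\dots,S_e\subseteq\mathbb R^e$ are nonempty and $v$ is a nonnegative combination of elements of $S_j$ for each $j$, then $v$ is a nonnegative combination of some $v_1\in S_1,\dots,v_e\in S_e$.*

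The proof is by induction on $m$. For $m=0$, the group is trivial and the empty product is regular.

For $m\ge1$, let $\mathfrak h$ be the Lie algebra generated by $W_2,\dots,W_m$, let $H=\exp\mathfrak h$, and put $R=Q_2+\dots+Q_m$. Let $\mathcal U\subseteq H$ be the set of regular products in $H$ with fewer than $L=(2d^2+2d+1)^{m-1}$ factors. This set is open in $H$. By induction, it contains $e^{sR}$ for every $s>0$.

Let $\mathfrak a$ be the ideal generated by $W_1$, and let $\operatorname{Ad}(h)$ denote conjugation by $h$. Since $\mathfrak a$ is abelian, differentiating $e^{t(Q_1+R)}e^{-tR}$ gives

$$
e^{t(Q_1+R)}=e^ye^{tR},\qquad y=\int_0^t\operatorname{Ad}(e^{sR})Q_1\,ds.
$$

For $h_1,\dots,h_r\in H$ and $X_1,\dots,X_r\in W_1$, we also have

$$
h_1e^{X_1}(h_1^{-1}h_2)e^{X_2}\cdots e^{X_r}(h_r^{-1}e^{tR})
=\exp\Big(\sum_j\operatorname{Ad}(h_j)X_j\Big)e^{tR}. \tag{A.8}
$$

We will make the sum equal to $y$, with all $X_j\in\mathcal C_1$ and all the factors from $H$ on the left lying in $\mathcal U$.

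*Step 1: quadrature along the curve $e^{sR}$.* Let $\mathfrak a_0$ be the span of the sets $\operatorname{Ad}(e^{sR})\mathcal C_1$, for $0<s<t$. We claim that $y$ is interior, relative to $\mathfrak a_0$, to the convex cone that these sets generate.

Otherwise there is a nonzero functional $p$ on $\mathfrak a_0$ that is nonnegative on the cone and has $p(y)\le0$. By continuity, $p(\operatorname{Ad}(e^{sR})Q_1)=0$ for every $s\in(0,t)$. As $Q_1$ is interior to $\mathcal C_1$, the functional vanishes on every $\operatorname{Ad}(e^{sR})W_1$, a contradiction.

Choose a basis of $\mathfrak a_0$ among the generators of the cone. Subtract a small positive multiple of its sum from $y$, and apply Carathéodory's theorem to the remainder. This gives a set $S\subset(0,t)$ of at most $2d$ times such that

$$
\sum_{s\in S}\operatorname{Ad}(e^{sR})\mathcal C_1\ \text{ is a neighbourhood of }y\text{ in }\mathfrak a_0. \tag{A.9}
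$$

*Step 2: leaving the curve.* Let $g=e^{sR}$ with $0<s<t$, and let $O$ be any open neighbourhood of $g$ in $H$. We claim that the vectors $\operatorname{Ad}(h)X$, with $h\in O$ and $X\in\mathcal C_1$, generate all of $\mathfrak a/\mathfrak a_0$ as a convex cone.

Otherwise some nonzero functional $p$ on $\mathfrak a$ vanishes on $\mathfrak a_0$ and is nonnegative on all these vectors. Suppose that $p$ vanishes on $\operatorname{Ad}(h)W_1$ for some $h\in O$, as it does for $h=g$. For $C$ as in hypothesis 2, $X\in\mathcal C_1$, and small $\theta$ of either sign,

$$
0\le p\big(\operatorname{Ad}(he^{\theta C})X\big)=\theta\,p\big(\operatorname{Ad}(h)[C,X]\big).
$$

The equality is exact because $[C,[C,X]]=0$. Both sides must vanish, so $p$ also vanishes on $\operatorname{Ad}(he^{\theta C})W_1$.

By repetition, $p$ vanishes on $\operatorname{Ad}(ge^{\theta_1C_1}\cdots e^{\theta_lC_l})W_1$ for any such $C_1,\dots,C_l$ and all small $\theta_1,\dots,\theta_l$. Differentiating once in each $\theta_j$ at zero yields

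$$
p\big(\operatorname{Ad}(g)[C_1,\dots,[C_l,X]\dots]\big)=0\qquad(X\in W_1).
$$

These commutators, for $l\ge0$, span $\mathfrak a$, because $[W_1,\mathfrak a]=0$. Since $\operatorname{Ad}(g)\mathfrak a=\mathfrak a$, we get $p=0$, a contradiction.

*Step 3: choosing the product.* Let $e=\dim(\mathfrak a/\mathfrak a_0)$. Add $2e^2$ new times in $(0,t)$ to $S$, and list all the times as $s_1<\dots<s_r$. For $s_j\in S$, put $h_j=e^{s_jR}$. For each new time, restrict $h_j$ to a neighbourhood of $e^{s_jR}$. If these neighbourhoods are small enough, all the factors from $H$ on the left of (A.8) lie in $\mathcal U$, however the $h_j$ are chosen.

Split the new times into $2e$ groups of $e$. Use one group for each vector in a basis of $\mathfrak a/\mathfrak a_0$, and one for its negative. By Step 2 and the colourful Carathéodory theorem, we can choose one vector $v_j=\operatorname{Ad}(h_j)X_j$ at each new time so that these vectors generate the quotient as a cone.

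In particular, $-\sum v_j$ is a nonnegative combination of the $v_j$ in the quotient. Hence $\sum c_jv_j\in\mathfrak a_0$ for some strictly positive $c_j$. Scale the $c_j$ down until $y-\sum c_jv_j$ lies in the set (A.9), and absorb them into the $X_j$. Then (A.9) supplies $X_j\in\mathcal C_1$ at the times in $S$ such that the sum in (A.8) is $y$.

Expand each factor from $\mathcal U$ into a regular product, and translate the differential of the whole product to the identity by left multiplication. Varying the $X_j$ gives all of $\mathfrak a$, since the spaces $\operatorname{Ad}(h_j)W_1$ span it. Varying the factors of $h_r^{-1}e^{tR}$ gives $\mathfrak h$. As $\mathfrak a+\mathfrak h$ is the whole Lie algebra, the product is regular.

The number of factors is at most $r+(r+1)(L-1)<(r+1)L$, and $r\le2d^2+2d$. □

### Proof of Theorem 4

Let $\mathfrak g=\bigcup_\ell\mathfrak g_\ell$, a matrix Lie algebra of dimension at most $b^{2n}$. Since $[\mathfrak g_j,\mathfrak g_\ell]\subseteq\mathfrak g_{j+\ell}$, the space

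$$
\mathfrak n=\bigoplus_{\ell\ge1}\mathfrak g_\ell/\mathfrak g_{\ell-1}
$$

is a nilpotent Lie algebra of the same dimension, generated by $W_1,\dots,W_m$. A commutator of $\ell$ generators vanishes in $\mathfrak n$ exactly when the matrix commutator lies in $\mathfrak g_{\ell-1}$.

By part 1 of Lemma 2, within the subalgebra of $\mathfrak n$ generated by $W_k,\dots,W_m$, the space $W_k$ commutes with the ideal that it generates. The centralizer of an ideal is itself an ideal, so this ideal is abelian. Part 2 of Lemma 2 gives the other hypothesis of Lemma 3.

Put $Q_k=q_{a_k}B_{a_k}$, and let $\mathcal C_k\subseteq W_k$ be the cone given by Lemma 1. In the simply connected group of $\mathfrak n$, Lemma 3 writes $\exp Q$ as a regular product $e^{X_1^0}\cdots e^{X_r^0}$. Since $m\le nb^2$, we have $r\le2^{O(n^2)}$.

We now return to matrices. Choose a complement $V_\ell$ of $\mathfrak g_{\ell-1}$ in $\mathfrak g_\ell$. This identifies both $\mathfrak g$ and $\mathfrak n$ with $\bigoplus V_\ell$ as vector spaces. Let $\operatorname{pr}_\ell$ be the projections, and let $\delta_\tau$ multiply $V_\ell$ by $\tau^\ell$. For $X=(X_1,\dots,X_r)$ near $X^0$ and small $\tau$, the Baker–Campbell–Hausdorff series converges:

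$$
\log(e^{\tau X_1}\cdots e^{\tau X_r})=\sum_{\ell\ge1}\tau^\ell L_\ell(X).
$$

Here $L_\ell$ is a homogeneous Lie polynomial of degree $\ell$, so $L_\ell(X)\in\mathfrak g_\ell$. Therefore

$$
F(\tau,X)=\delta_\tau^{-1}\log(e^{\tau X_1}\cdots e^{\tau X_r})
=\sum_{\ell\ge1}\sum_{j\le\ell}\tau^{\ell-j}\operatorname{pr}_jL_\ell(X)
$$

extends analytically to $\tau=0$. Its value there is $\sum_\ell\operatorname{pr}_\ell L_\ell(X)$, which is the logarithm of the product in the group of $\mathfrak n$. Thus $F(0,X^0)=Q$, and the derivative in $X$ at this point is surjective.

The implicit function theorem gives $\tau_0>0$ and a curve $X(\tau)$, remaining in the open cones, with $F(\tau,X(\tau))=Q$ for $0\le\tau\le\tau_0$. Since $Q\in V_1$, this says that

$$
e^{\tau X_1(\tau)}\cdots e^{\tau X_r(\tau)}=\exp(\delta_\tau Q)=e^{\tau Q}.
$$

By Lemma 1, each factor is a product of $2^{O(n)}$ updates, and these change only variables that have an active move or lie on a cycle. For general $t$, repeat this product $\lceil t/\tau_0\rceil$ times with $\tau=t/\lceil t/\tau_0\rceil$. □

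### Proof of Theorem 5

Pad the continuous part if necessary, and apply Theorem 4 to it on each interval between consecutive points of $\mathbf B$. The variables of $\mathbf D$ have no moves and lie on no cycle of the continuous part, so they are never updated.

For a product of $r$ updates, insert $r-1$ points in the interval. In the $j$th resulting slice, give the updated variable the table of $U_j$, and let every other continuous-time variable copy its previous value. Since $\mathbf A\subseteq\mathbf B$, all these slices read the discrete-time variables at the same point of $\mathbf A$. The tables thus use only the parents in Definition 5.1.

No discrete-time node has an inserted parent. Summing out the inserted nodes therefore multiplies the updates on each interval and gives exactly the exponential factors of (1). Padded values have probability zero at the points of $\mathbf B$, so they can be removed there by reassigning their table entries to any original value. □

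### Proof of Theorem 6

Code the values as $\pm1$. Let $W$ be the real vector space of all matrices $\sum q_aB_a$ for the chain, with no sign restriction on the $q_a$. We first find $Q^*\in W$ with $2^{n-2}$ rationally independent eigenvalues.

*Step 1: an invariant subspace.* Let $X_j$ flip in either direction at the formal rate $(v_j+\epsilon_{j-1}x_{j-1})/2$, where $\epsilon_0=v_n=0$. Call the resulting matrix $Q^*$. For $\chi_S=\prod_{j\in S}x_j$,

$$
-Q^*\chi_S=\sum_{j\in S}(v_j+\epsilon_{j-1}x_{j-1})\chi_S.
$$

The functions $\chi_{S\cup\{n\}}$, with $S\subseteq\{1,\dots,n-1\}$, thus span an invariant subspace. On it, $-Q^*$ has a symmetric matrix $J$, whose only nonzero entries are

$$
J_{SS}=v(S):=\sum_{j\in S}v_j,\qquad
J_{S,S\triangle\{j\}}=\epsilon_j\quad\text{if }j+1\in S\cup\{n\}.
$$

We view each off-diagonal entry as a step that *toggles* $j$. Complements $S^c$ are taken in $\{1,\dots,n-1\}$.

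Restrict $v$ to a small ball on which the numbers $v(S)$ are distinct. For small $\epsilon$, there is an analytic eigenvalue $\mu_S(v,\epsilon)$ near $v(S)$. Taking the Schur complement at $S$ and expanding the inverse as a geometric series gives

$$
\mu_S=v(S)+\sum_\omega\frac{\prod_{\text{steps of }\omega}\epsilon_j}{\prod_{\text{intermediate states }T\text{ of }\omega}(\mu_S-v(T))}. \tag{A.10}
$$

The sum runs over closed walks from $S$ that do not visit $S$ in between.

*Step 2: a pole that distinguishes $\mu_S$.* Let $c_S(v)$ be the coefficient of $\epsilon_1^2\cdots\epsilon_{n-1}^2$ in $\mu_S$. Iterating (A.10) expresses it as a polynomial in the quantities $1/(v(S)-v(T))$, so it is a rational function of $v$.

A closed walk through $S^c$ toggles every index at least twice. It therefore contributes to no proper divisor of $\epsilon_1^2\cdots\epsilon_{n-1}^2$. It contributes to $c_S$ only if each of its two halves toggles every index once. By the symmetry of $J$,

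$$
c_S=\frac{A_S^2}{v(S)-v(S^c)}+R_S,\qquad
A_S=\sum_\omega\prod_T\frac1{v(S)-v(T)}.
$$

Here $\omega$ runs over the walks from $S$ to $S^c$ that toggle each index once, and $T$ runs over their intermediate states. The denominators of $R_S$ involve only sets $T\ne S,S^c$.

We claim that $A_S$ does not vanish identically on the hyperplane $v(S)=v(S^c)$. For $j\le n-2$, a walk counted by $A_S$ must toggle $j$ before $j+1$ if $j+1\in S$, and after it otherwise. There are no other constraints. Orient each edge $\{j,j+1\}$ from the earlier index to the later one. An oriented path has no directed cycle, so such walks exist.

Let $w_j$ be the out-degree of $j$ minus its in-degree. Evaluate $A_S$ at $v_j=w_j$ for $j\in S$, and $v_j=-w_j$ otherwise. If $I$ is the set toggled so far, then

$$
v(S)-v(S\triangle I)=\sum_{j\in I}w_j.
$$

No edge enters $I$, so this is the number of edges leaving $I$. It is positive at every intermediate state and zero at $S^c$. The chosen point thus lies on the hyperplane and has $0<A_S<\infty$, which proves the claim.

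It follows that $c_S$ has a pole along this hyperplane. A nonzero form $v(S')-v(T)$ is proportional to $v(S)-v(S^c)$ only if $\{S',T\}=\{S,S^c\}$. Among the $2^{n-2}$ sets not containing $1$, each $c_S$ therefore has a pole that none of the others has. These $c_S$, and hence the corresponding analytic functions $\mu_S$, are linearly independent. Avoiding countably many null sets, fix $(v,\epsilon)$ so that their values are linearly independent over $\mathbb Q$.

*Step 3: algebraic independence.* The $2^{n-2}$ functions $s\mapsto e^{-s\mu_S}$ are now algebraically independent, since distinct monomials in them are exponentials with distinct exponents. They are roots of the characteristic polynomial of $e^{sQ^*}$, so they are algebraic over the field generated by its entries. Hence some $2^{n-2}$ entries of $e^{sQ^*}$ are algebraically independent functions of $s$. Fix their positions.

Let $p$ be a nonzero polynomial with rational coefficients, and let $t>0$ be rational. Evaluating $p$ on these entries of $e^{tQ}$ gives an analytic function of $Q\in W$. It is not identically zero on the line through $Q^*$, so its zero set is null. There are countably many pairs $(p,t)$. For almost every $Q$, the chosen entries of $e^{tQ}$ are therefore algebraically independent over $\mathbb Q$, for every rational $t>0$.

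Finally, the conditional probabilities of a finite BN are rational functions, with rational coefficients, of its table entries. If they include the entries of $e^{tQ}$, the table entries generate a field of transcendence degree at least $2^{n-2}$. They must then contain that many algebraically independent numbers. □
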